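# Low rank or small filters? A sharp threshold for approximating convolutional layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncating the singular value decomposition (SVD) of a convolutional layer lowers its rank, but usually destroys its small filter. We determine how much extra rank is needed to keep a small filter and still match the SVD error up to a constant factor. Our results concern stride-one layers with circular padding on sufficiently large images, in both the operator and the Frobenius norm. We: (1) construct $k\times k$ layers for which no rank multiplier below $2k-1$ suffices, even if the filter may grow to any fixed size; (2) prove that every multiplier above $2k-1$ suffices for all layers, with the original filter size and a constant independent of channel count and image size; (3) show that the threshold in $D$ spatial dimensions is $D(k-1)+1$, provided that for $D\ge3$ the filter may grow to that side length. For $3\times3$ layers, the threshold is exactly five.

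## 1 Introduction

Low-rank structure is a standard tool for compressing neural networks (Denton et al., 2014; Jaderberg et al., 2014) and for bounding their generalization error (Arora et al., 2018). For a fully connected layer, the Eckart–Young theorem says exactly what can be achieved: if most singular values are small, then setting them to zero gives a nearby layer of low rank.

A convolutional layer has a second constraint, since its filter must remain small. Goldblum et al. (2020) meet this issue in their study of rank, generalization and robustness. Their RankMin procedure computes the SVD of each convolution operator by the method of Sedghi et al. (2019) and removes the small singular values. This enlarges the filter, so they prune it to its original size, retrain, and repeat. Pruning can restore the rank that truncation removed, and the procedure comes with no approximation guarantee.

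In this paper, we ask what the best possible replacement for this step could guarantee. Suppose that the SVD keeps $M$ singular values. How much rank does a small-filter layer need to match the resulting error up to a constant factor? For stride one, circular padding and large images, we answer as follows.

- **Lower bound:** For $k\times k$ filters, rank $\alpha M$ is insufficient for every $\alpha<2k-1$. For example, a $3\times3$ layer with five channels and norm about one can lie within $\varepsilon$ of an operator with a fifth of its rank. Yet lowering its rank by one channel within $3\times3$ layers costs at least $(\varepsilon/2)^{4/5}$.

- **Upper bound:** Rank $\alpha M$ is sufficient for every $\alpha>2k-1$, with no growth of the filter. The price is therefore linear in $k$, although the filter has $k^2$ taps. The constant factor is large, but it depends only on $k$ and $\alpha$.

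- **Higher dimensions:** In $D$ dimensions the threshold is $D(k-1)+1$. For $D\ge3$, our upper bound uses a filter of that side length. Thus $3\times3\times3$ layers, which have 27 taps, have threshold seven when $7\times7\times7$ approximants are allowed.

## 2 Lower bound: Can a nearly low-rank layer be made low-rank?

Convolutions with small filters cannot realize arbitrary spectra (Ebrahimpour Boroojeny et al., 2024). This fact alone does not say how far a nearly low-rank layer is from a low-rank one. In one spatial dimension, that is the problem of finding the nearest matrix polynomial of lower rank. Byers et al. (1998) give bounds for matrix pencils, Giesbrecht et al. (2017) and Das et al. (2026) give iterative algorithms, and Noferini & Poloni (2026) survey the area. From Byers et al. we borrow the device of bounding the distance from below by evaluating the polynomial at one point. We know of no earlier determination of the rank overhead for image convolutions.

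We first fix notation. Let $D\ge1$ and $k\ge2$, and put
$$d=k-1,\qquad \gamma=Dd+1,\qquad N=n^D .$$
A *layer* acts on signals $f:\mathbb Z_n^D\to\mathbb R^{c_{\rm in}}$ by
$$(Wf)(u)=\sum_a W_a f(u-a).$$
The *taps* $W_a$ are real $c_{\rm out}\times c_{\rm in}$ matrices, indexed by finitely many *offsets* $a\in\mathbb Z^D$. We always take $n$ large enough that the offsets are distinct modulo $n$. The layer has *filter size* $k$ if its offsets lie in $\{0,\dots,d\}^D$. Centering the filter only shifts the output, which affects neither ranks nor norms.

The *symbol* of the layer is $W(z)=\sum_aW_az^a$. Let $\mathbb T^D$ be the unit torus in $\mathbb C^D$ with its uniform probability measure, and let $\Omega\subset\mathbb T^D$ consist of the points whose coordinates are $n$-th roots of unity. The singular values $\sigma_1(W)\ge\sigma_2(W)\ge\cdots$ are those of all the matrices $W(\omega)$, $\omega\in\Omega$, taken together. This follows by Fourier diagonalization (see Sedghi et al., 2019, for $D=2$). In the operator and Frobenius norms, the rank-$M$ truncated SVD has errors
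$$E_2(W,M)=\sigma_{M+1}(W),\qquad E_F(W,M)=\Big(\sum_{i>M}\sigma_i(W)^2\Big)^{1/2}.$$

**Definition 2.1.** Fix $D$, $k$, a norm $\bullet\in\{2,F\}$ and a finite set $\mathcal K\subset\mathbb Z^D$. We call $\alpha$ a *sufficient overhead* for $\mathcal K$ if there are constants $C,n_0$ with the following property. For every $n\ge n_0$, every layer $W$ of filter size $k$ and every integer $M\ge0$, some layer $Q$ with offsets in $\mathcal K$ satisfies
$$\operatorname{rank}Q\le\alpha M,\qquad \|W-Q\|_\bullet\le C\,E_\bullet(W,M).$$

It is convenient to count rank in channels. The *generic rank* $\operatorname{grk}Q$ is the rank of the symbol over the field of rational functions. It bounds the rank of every value of the symbol.

**Lemma 1.** *If the offsets of $Q$ lie in a cube with $\ell\le n$ points per side, then*
$$(n-\ell+1)^D\operatorname{grk}Q\le\operatorname{rank}Q\le N\operatorname{grk}Q .$$

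*Proof.* On signals of small support, the layer acts by polynomial multiplication. See Appendix A.1. ∎

For $3\times3$ filters, our example is the five-channel layer with symbol
$$
W(z,w)=\begin{pmatrix}
\eta^4&\eta^3z&\eta^2z^2&\eta z^2w&z^2w^2\\
0&\eta^4&\eta^3z&\eta^2zw&\eta zw^2\\
0&0&\eta^4&\eta^3w&\eta^2w^2\\
0&0&0&\eta^4&\eta^3w\\
0&0&0&0&\eta^4
\end{pmatrix},\qquad 0<\eta\le\tfrac12. \tag{1}
$$
At every frequency, one singular value lies in $[1,2]$ and the other four are at most $2\eta^5$. However, the corner tap is $\eta^4I$, and this tap must become singular before the generic rank can drop. The general statement is the following.

**Theorem 1.** *Let $2\le s\le\gamma$ and $r\ge1$ be integers, and let $0<\eta\le\frac12$. For each $\zeta\in\{0,2\}$ there is a layer $W^\zeta$ of filter size $k$, with $sr$ input and output channels and taps independent of $n$, such that*
$$\sigma_1(W^\zeta)\le3^s,\qquad \sigma_{rN}(W^\zeta)\ge1,\qquad\sigma_{rN+1}(W^\zeta)\le2\eta^s .$$
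*Moreover, every layer $Q$ with $g=\operatorname{grk}Q<sr$ satisfies*
$$\|W^\zeta-Q\|_2\ge\kappa\,\eta^{s-1},\qquad \|W^\zeta-Q\|_F\ge\kappa\,\eta^{s-1}\sqrt{(sr-g)N}$$
*in each of the following cases:*

*(a) $\zeta=0$, the layer $Q$ has filter size $k$, and $\kappa=1$;*

*(b) $\zeta=2$, the offsets of $Q$ lie in $\{-K,\dots,K\}^D$ with $K\ge d$ and $n>2K$, and $\kappa=2^{-D(K+1)}$.*

*Proof.* The symbol is a scaled inverse of a bidiagonal matrix, whose off-diagonal entries follow a monotone path across the filter. See Appendix A.2. ∎

The theorem applies to RankMin however many rounds it runs, since its output has the original filter size. On the layer (1), the output either retains generic rank five or has at least $1/(2\eta)$ times the operator-norm error of the rank-$N$ SVD.

**Remark 2.1 (Effective rank does not detect the obstruction).** Goldblum et al. monitor the effective rank $\|W\|_*/\|W\|_F$, which is at most $\sqrt M$ for a matrix of rank $M$. With $M=rN$, the layers of Theorem 1 satisfy $\|W\|_F\ge\sqrt M$ and $\|W\|_*\le\sqrt M\|W\|_F+2s\eta^sM$. Their effective rank is therefore at most $(1+2s\eta^s)\sqrt M$.

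## 3 Upper bound: Does the price grow with the area of the filter?

Common compression methods factor the filter tensor or one of its reshapings (Denton et al., 2014; Jaderberg et al., 2014; Senderovich et al., 2022). This viewpoint suggests an overhead of $k^D$. Indeed, the layer that copies each patch of a one-channel signal into $k^D$ channels has generic rank one, although its taps span $k^D$ output directions. For $D=1$, this count equals $\gamma$. For $D\ge2$ it is larger, and we show that $\gamma$ is the correct value.

Two earlier ideas enter the proof. The first is to approximate a matrix by pivoting on a minor of nearly maximal volume (Goreinov & Tyrtyshnikov, 2001). The second comes from arithmetic complexity (Efremenko et al., 2018). For a matrix power series $H$, let $H_{(i)}$ be its homogeneous part of degree $i$, and let $H_{\le m}=\sum_{i\le m}H_{(i)}$. If $U$ has $j$ columns, then
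$$(UV)_{\le m}=\sum_{i=0}^mU_{(i)}V_{\le m-i} \tag{2}$$
has generic rank at most $(m+1)j$, regardless of the number of variables.

Efremenko et al. apply this identity to matrices of exactly low rank. We need a version that tolerates error, with constants independent of the matrix size. Throughout, "minors" include the empty minor, which equals $1$.

**Lemma 2.** *Let $H$ be a real $c\times c$ polynomial matrix in $D$ variables whose minors all have modulus at most $\beta$ on $\mathbb T^D$. Suppose that some minor $g$ of order $j$ satisfies $|g(0)|\ge\beta e^{-L}$, where $L\ge0$. For every integer $m\ge0$ and every $\lambda>1$, there is a real polynomial matrix $\widetilde H$ of total degree at most $m$ such that*
$$\operatorname{grk}\widetilde H\le(m+1)j+2^m(m+1)^{2D+1}\,\frac{L+c\log2}{\log\lambda},$$
*and every coefficient of $H_{\le m}-\widetilde H$ has operator norm at most $2^m\lambda^{m+1}$.*

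*Proof.* Spectral factorization shows that each Taylor coefficient of the Schur complement has few large singular values. See Appendix A.3. ∎

A symbol of filter size $k$ has total degree at most $Dd$, so the choice $m=Dd$ produces the factor $\gamma$. It may also create monomials outside the filter. In two dimensions we avoid this by cutting the filter into two triangles. For a $3\times3$ filter, the total degrees of the offsets are
$$\begin{matrix}\mathbf 0&\mathbf 1&\mathbf 2\\ \mathbf 1&\mathbf 2&3\\ \mathbf 2&3&4\end{matrix}$$
We expand the bold triangle from its own corner and the remaining triangle from the opposite corner. Neither expansion leaves the square, and their costs add up to $3+2=5$. A corner may be degenerate, as it is in (1), so we first apply a change of variables that moves two well-chosen real points to the two corners.

From now on, $C$ denotes constants that depend only on $D$ and $k$ and may change between occurrences. Put
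$$k'=k\ \text{ if } D\le2,\qquad k'=\gamma\ \text{ if } D\ge3 .$$

**Lemma 3.** *Let $P(z)$ be a real $c\times c$ symbol of filter size $k$, and let $0<\delta\le1$. Suppose that $P(z)$ has at most $r$ singular values above $1$ for all $z$ in a subset of $\mathbb T^D$ of measure at least $\delta/2$. Then there is a real symbol $\widetilde P$ of filter size $k'$ with*
$$\operatorname{grk}\widetilde P\le\gamma r+\delta c$$
*such that every tap of $P-\widetilde P$ has operator norm at most $e^{C/\delta^2}$.*

*Proof.* See Appendix A.4. ∎

Our main theorem compares against the SVD of the whole operator, which may keep different numbers of singular values at different frequencies. This is the truncation that RankMin uses.

**Theorem 2.** *There is a constant $C=C(D,k)$ with the following property. Let $0<\tau\le1$ and $n\ge C/\tau$. For every layer $W$ of filter size $k$, with any numbers of channels, and every integer $M\ge0$, there is a real layer $Q$ of filter size $k'$ such that*
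$$\operatorname{rank}Q\le N\operatorname{grk}Q\le(\gamma+\tau)M$$
*and, for both $\bullet=2$ and $\bullet=F$,*
$$\|W-Q\|_\bullet\le e^{C/\tau^2}E_\bullet(W,M).$$

*Proof.* We reduce to $O(M/N)$ channels by interpolation, pass from the frequency grid to the torus, and apply Lemma 3. See Appendix A.5. ∎

**Corollary 1.** *The following statements hold in either norm.*

1. *No $\alpha<D(k-1)+1$ is a sufficient overhead for any finite set of offsets.*
2. *Every $\alpha>D(k-1)+1$ is a sufficient overhead for filter size $k'$.*
3. *Let $M=rN$ for an integer $r\ge1$, and allow $C$ and $n_0$ to depend on $r$. The least generic rank at which filter size $k'$ always achieves error $C\,E_\bullet(W,M)$ is exactly $\gamma r$.*

*Proof.* See Appendix A.6. ∎

**Remark 3.1 (Scope).** These are worst-case statements about a layer as a linear map. They do not predict the accuracy of a retrained network, and the constant in Theorem 2 is too large to serve as a practical estimate. We do not know whether the original filter size suffices for $D\ge3$, or whether the endpoint $\alpha=\gamma$ admits a constant independent of the rank.

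## 4 Conclusion

For stride-one circular convolutions on large images, the worst-case rank cost of keeping a small filter can be determined exactly. First, no replacement for RankMin can match the SVD error up to a constant on all $k\times k$ layers with overhead below $2k-1$. Second, every larger overhead is attainable without enlarging the filter, uniformly in the number of channels. Finally, if the filter may grow to side length $D(k-1)+1$, that same number is the threshold in every dimension $D$.

## A Appendix

We repeatedly use the following relations between a layer $\Delta$ and its taps:
$$\max_a\|\Delta_a\|_2\le\|\Delta\|_2\le\sum_a\|\Delta_a\|_2,\qquad\|\Delta\|_F^2=N\sum_a\|\Delta_a\|_F^2. \tag{3}$$
They hold because $\Delta$ is the sum of its taps tensored with distinct shifts, so that each tap occupies $N$ blocks of its matrix.

### A.1 Proof of Lemma 1

We have $\operatorname{rank}Q=\sum_{\omega\in\Omega}\operatorname{rank}Q(\omega)\le N\operatorname{grk}Q$.

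For the other inequality, shift the offsets into $\{0,\dots,\ell-1\}^D$. Choose $\operatorname{grk}Q$ columns of the symbol that are linearly independent over the rational functions. Consider signals that use only these input channels and are supported in $\{0,\dots,n-\ell\}^D$. No wraparound occurs for them, so the layer multiplies the polynomial vector $\sum_uf(u)z^u$ by $Q(z)$. This map is injective by the choice of columns, and its domain has dimension $(n-\ell+1)^D\operatorname{grk}Q$. ∎

### A.2 Proof of Theorem 1

Since $s-1\le Dd$, we can choose $i_1,\dots,i_{s-1}\in\{1,\dots,D\}$ with no value used more than $d$ times. Let $J(z)$ be the $s\times s$ matrix with entries $J_{t,t+1}=z_{i_t}-\zeta$ and zeros elsewhere. As $J^s=0$, we have
$$P(z):=\eta^s\big(\eta I-J(z)\big)^{-1}=\sum_{j=0}^{s-1}\eta^{s-1-j}J(z)^j .$$
Each nonzero entry of $J^j$ is a product of $j$ consecutive superdiagonal entries of $J$. Hence $P$ has degree at most $d$ in each variable. Let $W^\zeta$ have the block diagonal symbol consisting of $r$ copies of $P$. The layer (1) is the case $\zeta=0$, $r=1$, $(i_t)=(1,1,2,2)$.

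**Singular values.** On $\mathbb T^D$ we have $1\le|z_i-\zeta|\le3$. Thus $J(z)$ has $s-1$ singular values in $[1,3]$, and $\sigma_{s-1}(\eta I-J(z))\ge1-\eta$. It follows that
$$\sigma_2(P(z))=\frac{\eta^s}{\sigma_{s-1}(\eta I-J(z))}\le2\eta^s .$$
Also $1\le|P_{1s}(z)|\le\sigma_1(P(z))\le\sum_{j<s}3^j\le3^s$. When $\zeta=0$, the upper bound improves to $\sum_j\eta^j\le2$. Collecting the singular values over $\Omega$ gives the three stated bounds.

**Distance.** Put $\Delta=W^\zeta-Q$ and $z_*=(\zeta,\dots,\zeta)$. In both cases $Q(z_*)$ is defined and has rank at most $g$, while $W^\zeta(z_*)=\eta^{s-1}I_{sr}$. The Eckart–Young theorem gives
$$\|\Delta(z_*)\|_2\ge\eta^{s-1},\qquad\|\Delta(z_*)\|_F\ge\eta^{s-1}\sqrt{sr-g}.$$
In case (a), $\Delta(z_*)$ is the tap $\Delta_0$. In case (b), it equals $\sum_a2^{a_1+\dots+a_D}\Delta_a$, and these weights sum to less than $2^{D(K+1)}$. So in both cases, and for either norm, some tap has norm at least $\kappa\|\Delta(z_*)\|_\bullet$. Now apply (3). ∎

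### A.3 Proof of Lemma 2

We use the matrix Fejér–Riesz theorem (see Dritschel & Rovnyak, 2010): a matrix trigonometric polynomial that is positive definite on the unit circle equals $F(t)^*F(t)$ there, where $F$ is a square polynomial matrix that is invertible on the closed unit disc.

After permuting rows and columns, we may assume that $g=\det H_{11}$, where $H_{11}$ is the leading $j\times j$ block. Near the origin,
$$H=UV+\begin{pmatrix}0&0\\0&S\end{pmatrix},\qquad U=\begin{pmatrix}H_{11}\\H_{21}\end{pmatrix},\qquad V=\begin{pmatrix}I&H_{11}^{-1}H_{12}\end{pmatrix},$$
where $S=H_{22}-H_{21}H_{11}^{-1}H_{12}$. If $j=c$, take $\widetilde H=H_{\le m}$. If $j=0$, read $UV=0$ and $S=H$. Write $S=\sum_aS_ax^a$, with real coefficients $S_a$, and put
$$h=\frac{L+c\log2}{\log\lambda}.$$

**Step 1: A quotient of contractions.** Fix $\theta\in\mathbb T^D$ and restrict all matrices to the complex line $x=t\theta$. Factor $I+H^*H=F^*F$ on $|t|=1$. The matrix $\binom IHF^{-1}$ is holomorphic near the closed disc and is an isometry on the circle. The matrices
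$$Y=\begin{pmatrix}H_{21}&H_{22}\end{pmatrix}F^{-1},\qquad Z=\begin{pmatrix}H_{11}&H_{12}\\0&I\end{pmatrix}F^{-1}$$
each consist of a subset of its rows, so they have norm at most $1$ on the circle. By Cauchy's formula, their Taylor coefficients $Y_i,Z_i$ have norm at most $1$. Near $t=0$, block inversion gives
$$YZ^{-1}=\begin{pmatrix}H_{21}H_{11}^{-1}&S\end{pmatrix}. \tag{4}$$

**Step 2: Few singular values of $Z_0$ are small.** By the Cauchy–Binet formula, $\det(I+H^*H)$ is the sum of the squared moduli of all minors of $H$. There are $\binom{2c}c\le4^c$ of them. Thus $|\det F|\le2^c\beta$ on the circle, and also at $0$ by the maximum principle. Consequently,
$$|\det Z_0|=\frac{|g(0)|}{|\det F(0)|}\ge2^{-c}e^{-L}=\lambda^{-h}.$$
All singular values of $Z_0$ are at most $1$, so at most $h$ of them are below $1/\lambda$. We can therefore write $Z_0^{-1}=X+X'$ with $\|X\|_2\le\lambda$ and $\operatorname{rank}X'\le h$.

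**Step 3: Taylor coefficients.** For $i\le m$, the coefficient of $t^i$ in $YZ^{-1}$ is the sum of the $2^i$ products
$$(-1)^l\,Y_{i_0}Z_0^{-1}Z_{i_1}Z_0^{-1}\cdots Z_{i_l}Z_0^{-1}$$
with $l\ge0$, $i_0\ge0$, $i_1,\dots,i_l\ge1$ and $i_0+\dots+i_l=i$. Replace the factors $Z_0^{-1}$ by $X$ one at a time. Each product changes by a matrix of rank at most $(m+1)h$, and the new product has norm at most $\lambda^{m+1}$. By (4), $S_{(i)}(\theta)$ is within $2^m\lambda^{m+1}$ of a matrix of rank at most $2^m(m+1)h$.

For a multi-index $a$ of total degree $|a|=i\le m$, the coefficient $S_a$ is the average of $\theta^{-a}S_{(i)}(\theta)$ over the $(m+1)^D$ points whose coordinates are $(m+1)$-th roots of unity. Hence there is a matrix $S_a'$ with
$$\|S_a-S_a'\|_2\le2^m\lambda^{m+1},\qquad\operatorname{rank}S_a'\le2^m(m+1)^{D+1}h .$$
We may take $S_a'$ to be a truncated SVD of $S_a$, so it is real. Define
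$$\widetilde H=(UV)_{\le m}+\sum_{|a|\le m}\begin{pmatrix}0&0\\0&S_a'\end{pmatrix}x^a .$$
The error bound is immediate. The rank bound follows from (2), since the last sum has at most $(m+1)^D$ terms. ∎

### A.4 Proof of Lemma 3

Let $f$ be a nonzero polynomial of degree at most $m$ in each of $D$ variables, and put $\|f\|_\infty=\max_{\mathbb T^D}|f|$. We use three classical inequalities:
$$|f(z)|\le\|f\|_\infty\prod_l\max(1,|z_l|)^m\quad\text{for } z\in\mathbb C^D, \tag{5}$$
$$\int_{\mathbb T^D}\log|f|\ge\log\|f\|_\infty-Dm\log2, \tag{6}$$
$$\|f\|_\infty\le11^{Dm}\max_{I^D}|f|\quad\text{for } I=[1,2]\text{ or } I=[-2,-1]. \tag{7}$$
Inequality (5) is the maximum principle, applied one variable at a time. Inequality (6) follows from Mahler (1962), who bounds the sum of the moduli of the coefficients by $2^{Dm}\exp\int\log|f|$.

For (7), Bernstein's lemma (see Ransford, 1995) says that a polynomial of degree at most $m$, bounded by $1$ on $[-1,1]$, has modulus at most $\max_\pm|t\pm\sqrt{t^2-1}|^m$ at $t\in\mathbb C$. Apply this in each variable with $t=2z_l\mp3$, for which $|t|\le5$.

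**Step 1: Choosing a pivot.** Every minor of $P$ has degree at most $dc$ in each variable. Let $f$ be a minor for which $\mu=\|f\|_\infty$ is largest. The function $\log\mu-\log|f|$ is nonnegative on the torus, and by (6) its integral is at most $Cc$. The set in the hypothesis therefore contains a point $z_0$ with
$$|f(z_0)|\ge\mu e^{-Cc/\delta}.$$

Let $j\le r$ be the number of singular values of $P(z_0)$ above $1$. Their product bounds the modulus of every minor of $P(z_0)$, including $f(z_0)$. This product is also the operator norm of the matrix of all order-$j$ minors, which has $\binom cj\le2^c$ rows and columns. So some minor $g$ of order $j$ satisfies $|g(z_0)|\ge2^{-c}|f(z_0)|$. By (7), there are real points $p\in[1,2]^D$ and $q\in[-2,-1]^D$ with
$$|g(p)|,\ |g(q)|\ge\mu e^{-Cc/\delta}. \tag{8}$$

Below we apply Lemma 2 with $m\le Dd$, $\beta=4^{Ddc}\mu$, $L=Cc/\delta$ and $\log\lambda=C'/\delta^2$. We choose $C'=C'(D,k)$ large enough that the lemma gives generic rank at most $(m+1)j+\delta c/2$. The coefficient errors are then at most $e^{C/\delta^2}$.

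**Step 2: The case $D\ne2$.** Here $k'=\gamma$. Put $H(x)=P(p+x)$. By (5), its minors are bounded by $3^{Ddc}\mu\le\beta$ on the torus, and (8) supplies the pivot at the origin. Apply Lemma 2 with $m=Dd$, so that $H_{\le m}=H$, and set $\widetilde P(z)=\widetilde H(z-p)$. This symbol has filter size $\gamma$ and generic rank at most $\gamma r+\delta c$. Translating by $p$ multiplies the bound on the coefficient errors by at most $C$.

**Step 3: The case $D=2$.** On polynomials of degree at most $d$ in each variable, define
$$(\mathcal MP)(x)=(1+x_1)^d(1+x_2)^d\,P\Big(\frac{p_1+q_1x_1}{1+x_1},\ \frac{p_2+q_2x_2}{1+x_2}\Big).$$
Since $p_l\ne q_l$, this is a real linear bijection of that space. Its matrix and its inverse have entries bounded by $C$, because $(p,q)$ ranges over a compact set. Also define the reversal
$$H^\sharp(x)=x_1^dx_2^d\,H(1/x_1,1/x_2),$$
which permutes the coefficients. Both maps preserve generic rank, as each is an invertible rational change of variables followed by multiplication by a nonzero scalar function.

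Let $H=\mathcal MP$. Then $H^\sharp$ is given by the same formula with $p$ and $q$ exchanged. In particular, $H(0)=P(p)$ and $H^\sharp(0)=P(q)$. By (5), a minor of $H$ of order $i$ has modulus at most
$$\mu\prod_{l=1}^2\max\big(|1+x_l|,\,|p_l+q_lx_l|\big)^{di}\le\beta$$
on the torus, and the same bound $\beta$ holds for $H^\sharp$. In view of (8), Lemma 2 applies to both matrices. Use $m=d$ for $H$ and $m=d-1$ for $H^\sharp$, and call the results $\widetilde H_1$ and $\widetilde H_2$.

Reversal sends total degree $i$ to total degree $2d-i$, so
$$H=H_{\le d}+\big((H^\sharp)_{\le d-1}\big)^\sharp .$$
Both $\widetilde H_1$ and $\widetilde H_2$ have total degree at most $d$, and hence degree at most $d$ in each variable. We may therefore define
$$\widetilde P=\mathcal M^{-1}\big(\widetilde H_1+\widetilde H_2^\sharp\big).$$
This is a real symbol of filter size $k$, and its taps are within $e^{C/\delta^2}$ of those of $P$. Finally,
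$$\operatorname{grk}\widetilde P\le(d+1)j+dj+\delta c\le\gamma r+\delta c. \qquad∎$$

### A.5 Proof of Theorem 2

Write $E_\bullet=E_\bullet(W,M)$ and put
$$\rho=\frac MN,\qquad\delta=\frac{\tau}{3\gamma+6k^D},\qquad c=\lfloor6k^D\rho\rfloor .$$
We assume $n\ge6k^DDd/\delta$. If $E_2=0$, then $\operatorname{rank}W\le M$. Lemma 1 then gives $\operatorname{grk}W\le M/(n-d)^D\le2\rho\le\gamma\rho$, and we take $Q=W$. So assume $E_2>0$.

**Step 1: Reducing the number of channels.** Keeping the $M$ largest singular values across all frequencies gives decompositions $W(\omega)=T(\omega)+R(\omega)$ with
$$\sum_{\Omega}\operatorname{rank}T(\omega)\le M,\qquad\max_\Omega\|R(\omega)\|_2=E_2,\qquad\sum_\Omega\|R(\omega)\|_F^2=E_F^2 .$$
Let $\xi=\exp(2\pi\mathrm i\lfloor n/k\rfloor/n)$. The points $1,\xi,\dots,\xi^d$ have pairwise angular distance at least $\pi/k$. For $\omega\in\Omega$, consider the grid
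$$\mathcal X=\{(\omega_1\xi^{a_1},\dots,\omega_D\xi^{a_D}):a\in\{0,\dots,d\}^D\}\subset\Omega .$$
If $\omega$ is uniformly random, so is each of these $k^D$ points. By Markov's inequality, each of the following bounds fails with probability at most $1/3$, so we can fix a grid that satisfies both:
$$\sum_{z\in\mathcal X}\operatorname{rank}T(z)\le3k^D\rho,\qquad\sum_{z\in\mathcal X}\|R(z)\|_F^2\le\frac{3k^DE_F^2}N .$$

Let $\Pi$ be the real orthogonal projection onto the span of the real and imaginary parts of the columns of $T(z)$, $z\in\mathcal X$. Define $\Pi'$ in the same way from the rows. Both have rank at most $c$. For $z\in\mathcal X$,
$$W(z)-\Pi W(z)\Pi'=R(z)-\Pi R(z)\Pi' .$$
By Lagrange interpolation in each variable, every tap of $W-\Pi W\Pi'$ is a linear combination of these $k^D$ values. The separation of the nodes bounds the coefficients by $C$. Using (3), we obtain
$$\|W-\Pi W\Pi'\|_\bullet\le CE_\bullet\quad\text{for }\bullet\in\{2,F\}. \tag{9}$$

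If $c=0$, take $Q=0$. Otherwise $M\ge1$. Write $\Pi=AA^\top$ and $\Pi'=BB^\top$, where $A$ and $B$ consist of orthonormal columns padded with zero columns to width $c$. The layer $P=A^\top WB$ has $c$ input and output channels and satisfies $\sigma_i(P)\le\sigma_i(W)$ for all $i$.

**Step 2: Passing to the torus.** Put
$$\varepsilon=\min\big(E_2,\ E_F/\sqrt{\delta M}\big)>0 .$$
At most $M$ singular values of $W$ exceed $E_2$, and at most $(1+\delta)M$ exceed $E_F/\sqrt{\delta M}$. So at most $(1+\delta)M$ singular values of the layer $P$ exceed $\varepsilon$. Let $\nu(z)$ be the number of singular values of the matrix $P(z)$ above $\varepsilon$.

For $\theta\in\mathbb T^D$, let $P^\theta$ be the complex layer with taps $\theta^aP_a$. Let $\Theta$ be the unitary map that multiplies a signal at position $u\in\{0,\dots,n-1\}^D$ by $\theta^u$. On signals supported in $\{0,\dots,n-k\}^D$ there is no wraparound, and $P^\theta\Theta=\Theta P$. Therefore
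$$\operatorname{rank}\big(P^\theta-\Theta P\Theta^{-1}\big)\le c\big(n^D-(n-d)^D\big)\le\frac{cDdN}n\le\delta M .$$
A perturbation of rank $t$ increases the number of singular values above $\varepsilon$ by at most $t$. Hence, with products taken coordinatewise,
$$\sum_{\omega\in\Omega}\nu(\theta\omega)\le(1+2\delta)M .$$
Averaging over $\theta$ gives $\int_{\mathbb T^D}\nu\le(1+2\delta)\rho$. Put $r=\lfloor(1+3\delta)\rho\rfloor$. Since $\nu$ is integer-valued, Markov's inequality shows that the set $\{\nu\le r\}$ has measure at least
$$1-\frac{1+2\delta}{1+3\delta}\ge\frac\delta2 .$$

**Step 3: Constructing $Q$.** Apply Lemma 3 to $P/\varepsilon$ and multiply the result by $\varepsilon$. This gives a real layer $\widetilde P$ of filter size $k'$ with
$$\operatorname{grk}\widetilde P\le\gamma(1+3\delta)\rho+6k^D\delta\rho=(\gamma+\tau)\rho,\qquad\|P-\widetilde P\|_2\le e^{C/\delta^2}\varepsilon\le e^{C/\delta^2}E_2 .$$
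The operator $P-\widetilde P$ has rank at most $cN\le6k^DM$, so
$$\|P-\widetilde P\|_F\le\sqrt{6k^DM}\,e^{C/\delta^2}\varepsilon\le\sqrt{6k^D/\delta}\;e^{C/\delta^2}E_F .$$
Set $Q=A\widetilde PB^\top$. Then $\operatorname{grk}Q\le\operatorname{grk}\widetilde P$, and Lemma 1 gives the rank bound. Since
$$W-Q=(W-\Pi W\Pi')+A(P-\widetilde P)B^\top,$$
the two error bounds follow from (9) and the estimates above. ∎

### A.6 Proof of Corollary 1

Given a finite set of offsets, choose $K\ge d$ so that it lies in $\{-K,\dots,K\}^D$. Take the layer $W$ of Theorem 1(b) with $s=\gamma$, and let $M=rN$. Then
$$E_2(W,M)\le2\eta^\gamma,\qquad E_F(W,M)\le2\eta^\gamma\sqrt{\gamma rN}.$$
Both errors are positive, because the symbol is invertible. Every $Q$ with the given offsets and $\operatorname{grk}Q<\gamma r$ therefore satisfies
$$\frac{\|W-Q\|_\bullet}{E_\bullet(W,M)}\ge\frac{2^{-D(K+1)}}{2\eta\sqrt{\gamma r}}, \tag{10}$$
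and the right side tends to infinity as $\eta\to0$.

If $\alpha<\gamma$ and $\operatorname{rank}Q\le\alpha M$, then Lemma 1 gives $\operatorname{grk}Q\le\alpha r\,n^D/(n-2K)^D<\gamma r$ for all large $n$. So (10) proves the first statement.

The second statement is Theorem 2 with $\tau=\min(1,\alpha-\gamma)$.

For the third, (10) rules out generic rank below $\gamma r$. Theorem 2 with $\tau=1/(2r)$ gives $\operatorname{grk}Q\le\gamma r+\frac12$, and hence $\operatorname{grk}Q\le\gamma r$. ∎
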